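\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\Fmax}{F_{\max}}
\newcommand{\Search}{\mathtt{Search}}
\newcommand{\Cut}{\mathtt{Cut}}
\newcommand{\Guard}{\mathtt{Guard}}

\title{Optimal Trade-offs between Quantum and Classical Queries\\ for Minimizing the Maximal Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimizing the maximum of $N$ convex, Lipschitz functions to accuracy $\eps$ takes $\tilde\Theta(N\eps^{-2/3}+\eps^{-2})$ classical first-order queries. We determine how many quantum queries are needed when the classical budget $C$ is smaller than this and coherence lasts for only $D$ quantum queries. For $C$ between $\eps^{-2}$ and $N\eps^{-2/3}$, and a poly-logarithmic factor away from both ends, the answer is
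\[
\tilde\Theta\left(\frac{N}{\eps\sqrt{N+C}}+\frac{N}{D\eps^{2/3}}\right).
\]
The upper bound holds in every dimension. The lower bound assumes dimension $\tilde\Omega(\eps^{-4})$ and $\eps\le c/\log N$ for a small constant $c$. Thus classical queries can replace quantum ones along a polynomial curve, which is impossible for unstructured search. When quantum queries are expensive, a mixed algorithm can be polynomially cheaper than every algorithm that uses queries of one kind. The two bounds have a common explanation: the problem reduces to, and contains, $T$ successive searches for about $\eps^{-2}/T^3$ items each, at all scales $T\le\eps^{-2/3}$. This also gives the optimal parallel time with $P\le N\eps^{8/3}$ quantum processors.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $f_1,\ldots,f_N$ be convex, $1$-Lipschitz functions on the unit ball $\B\subset\R^d$. We want a point $x\in\B$ with
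\begin{align}\label{eq:goal}
\Fmax(x)-\min_{y\in\B}\Fmax(y)\le\eps,\qquad\text{where}\quad\Fmax(x):=\max_{i\in[N]}f_i(x).
\end{align}
Other Lipschitz constants and radii are handled by rescaling $\eps$. The problem includes hard-margin classification \cite{CHW}, training against the worst example \cite{SW}, and robust optimization over finitely many scenarios.

Its classical complexity is known. Carmon, Jambulapati, Jin, and Sidford \cite{CJJS} used ball optimization oracles to reduce the number of passes over the $N$ functions to $\tilde O(\eps^{-2/3})$, and proved a lower bound of $\Omega(N\eps^{-2/3}+\eps^{-2})$ queries. Asi et al.\ \cite{ACJJS} matched this bound up to logarithms.\footnote{The notations $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log(N/\eps)$. We assume $N\ge2$ and $\eps\le1/2$.}

Wang, Zhang, and Li \cite{WZL} began the quantum study of the problem. They gave an algorithm with $\tilde O(\sqrt N\eps^{-5/3}+\eps^{-8/3})$ queries. They also introduced a multi-round version of unstructured search and used it to obtain a lower bound of $\tilde\Omega(\sqrt N\eps^{-2/3})$.

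These bounds treat a query in superposition as no more costly than an ordinary one, and allow unlimited coherence. For a speedup that is at most quadratic, both assumptions matter. Their role is understood for unstructured search: classical queries do not reduce the quantum cost until there are $\Omega(N)$ of them \cite{RosHybrid}, and noise of rate $1/D$ forces $\Omega(N/D)$ queries \cite{RS,RosNoisy}. Tight trade-offs are also known for collision finding \cite{HLS}, and search for several solutions with both kinds of queries is studied in \cite{CGS}. We ask for the corresponding trade-off in worst-case convex optimization.

\paragraph{Contributions.}
We access the functions through the first-order oracle
\begin{align}\label{eq:oracle}
O_f|i\rangle|x\rangle|y\rangle=|i\rangle|x\rangle|y+(f_i(x),g_i(x))\rangle,
\end{align}
where $g_i(x)$ is a subgradient of norm at most $1$. In a \emph{classical query}, the pair $(i,x)$ is measured first. An algorithm has \emph{coherence $D$} if it measures its whole state after at most $D$ quantum queries. We count only queries, and require success probability $2/3$.

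\begin{theorem}[Main theorem]\label{thm:main}
There are a constant $c>0$ and a factor $\Lambda=\mathrm{polylog}(N/\eps)$ with the following property. Let $\eps\le c/\log N$, $d\ge\Lambda\eps^{-4}$, $1\le D\le\infty$, and
\[
\Lambda\eps^{-2}\le C\le N\eps^{-2/3}/\Lambda.
\]
Among algorithms for \eqref{eq:goal} with $C$ classical queries and coherence $D$, the least number of quantum queries is
\begin{align}\label{eq:main}
Q=\tilde\Theta\left(\frac{N}{\eps\sqrt{N+C}}+\frac{N}{D\eps^{2/3}}\right).
\end{align}
The same formula holds if the algorithm has perfect quantum memory, but each quantum query is measured with probability $1/(2D)$ and the algorithm is told when this happens.
\end{theorem}

For $D=\infty$ and $C\ge N$, the theorem says that $Q^2C=\tilde\Theta(N^2/\eps^2)$. In other words, $m$ classical passes over the data divide the quantum cost by $\sqrt m$. At the top of the range of $C$, the quantum cost is $\tilde\Theta(\sqrt N\eps^{-2/3})$, which is the lower bound of \cite{WZL}. A further poly-logarithmic increase in $C$ takes it to zero.

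The trade-off determines the cheapest algorithm for any price of a quantum query.

\begin{corollary}\label{cor:price}
Let $\eps,d,D$ be as in Theorem~\ref{thm:main}, and let $\rho\ge1$. The least value of $C+\rho Q$ is
\[
\tilde\Theta\left(\frac1{\eps^2}+\min\left\{\frac N{\eps^{2/3}},\ \frac{\rho N}{D\eps^{2/3}}+\min\left\{\Big(\frac{\rho N}{\eps}\Big)^{2/3},\ \frac{\rho\sqrt N}{\eps}\right\}\right\}\right).
\]
\end{corollary}

For example, take $N\ge\eps^{-2}$, $D=\infty$, and $\rho=\sqrt N\eps^{1/3}$. The best algorithms that use one kind of query both cost $\tilde\Theta(N\eps^{-2/3})$, while the best mixed algorithm costs $\tilde\Theta(N\eps^{-4/9})$. At $\rho=1$ the formula becomes
\[
\tilde\Theta\big(N\eps^{-2/3}/D+\sqrt N/\eps+\eps^{-2}\big).
\]
So coherence $D$ saves a full factor of $D$ over the optimal classical method, until the unrestricted quantum complexity is reached. The special case $D=\infty$ closes the gap between the two bounds of \cite{WZL}. Table~\ref{tab:main} compares the results.

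The same algorithm and hard instances also settle the effect of parallelism.

\begin{theorem}\label{thm:parallel}
Let $\eps,d$ be as in Theorem~\ref{thm:main}, and let $1\le P\le N\eps^{8/3}$. With unlimited coherence and $P$ simultaneous quantum queries per time step, the least number of steps needed for \eqref{eq:goal} is
$\tilde\Theta\big(\sqrt{N/P}\,\eps^{-2/3}+\sqrt N/(P\eps)\big)$.
\end{theorem}

\begin{table}[ht]
\centering
\caption{Query bounds for \eqref{eq:goal}, without logarithmic factors. The algorithm of \cite{WZL} uses only function values. The last row is under the assumptions of Theorem~\ref{thm:main}.}
\label{tab:main}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{cccc}
\hline
Reference & Classical queries & Quantum queries & Lower bound\\ \hline
\cite{CJJS,ACJJS} & $N\eps^{-2/3}+\eps^{-2}$ & $0$ & matching\\
\cite{WZL} & $0$ & $\sqrt N\eps^{-5/3}+\eps^{-8/3}$ & $\sqrt N\eps^{-2/3}$\\
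this work & $C$ & $\frac{N}{\eps\sqrt{N+C}}+\frac N{D\eps^{2/3}}$ & matching\\ \hline
\end{tabular}
\end{table}

\paragraph{Techniques.}
Our algorithm is a classical reduction to search. For each power of two $T$ up to about $\eps^{-2/3}$, it makes about $T$ searches, which return about $\eps^{-2}/T^3$ indices on average. The rare, large searches are suited to classical passes. The frequent, small ones are suited to Grover's algorithm.

As in \cite{CHW,CJJS,WZL}, we sample losses according to exponential weights. We replace ball acceleration by Haugazeau's projection step \cite{Hau}, in a form close to restricted-memory level methods \cite{BN}. For a guessed optimal value, this step bounds the sum of the \emph{squared} excess losses. It follows that the square roots of the weights grow slowly. Bouland et al.\ \cite{BGJST} showed how to reuse an overestimate of slowly changing weights. We keep one overestimate for each dyadic time interval and search only for the samples that the parent interval missed. An interval occupying a $1/T$ fraction of the run needs $\eps^{-2}/T$ samples, and on average its parent misses only a $1/T^2$ fraction of them. This gives the exponent $3$.

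Our lower bound uses progress control \cite{GKNS,WZL}. The chain in \cite{CJJS,WZL} hides one item per round. To match the algorithm at every scale, we need $K\approx\eps^{-2}/T^3$ items per round, and the next round must stay hidden until a constant fraction of them is found. We secret-share the key of the next round among the $K$ items. A public convex function reconstructs the key, and is designed so that errors add along the chain instead of multiplying. We analyze one round with a single potential that covers quantum, noisy, and classical queries. It extends the damping idea of \cite{RS,RosNoisy} to many items and exponentially small advantage.

\paragraph{Open questions.}
\begin{itemize}
\item What is the trade-off for affine losses, where one query reveals a whole function? Our hard functions are piecewise affine.
\item What is it for smooth losses, or in dimension much smaller than $\eps^{-4}$?
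\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\paragraph{Query models.}
As usual in this literature, registers hold real numbers to sufficient precision. The lower bounds hold for any finite set of allowed query points in $\B$. The budgets $C$ and $Q$ are worst-case bounds, and the kind of the next query may depend on earlier measurement outcomes.

We call an algorithm in the second model of Theorem~\ref{thm:main} \emph{$D$-noisy}. Such an algorithm can simulate coherence $D$. A circuit with at most $D$ queries escapes measurement with probability at least $1/2$, so it can be repeated until it does. Stopping the simulation after $200Q$ queries loses at most $0.01$ in success probability. It therefore suffices to prove upper bounds for coherence $D$ with success probability $0.9$, and lower bounds for $D$-noisy algorithms with success probability $0.6$.

\paragraph{Basic quantum results.}
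We use the following two results.

\begin{proposition}[Grover search, \cite{BBHT}]\label{prop:grover}
Suppose that $m$ of $N$ indices are marked. Apply $j$ Grover iterations to the uniform superposition, with $j$ uniform in $\{0,\ldots,J-1\}$, and measure. The result is marked with probability $\Omega(\min\{1,J^2m/N\})$, and all marked indices are equally likely.
\end{proposition}

\begin{proposition}[{\cite[Theorem 5]{GKNS}}]\label{prop:single}
In some dimension $\tilde O(\eps^{-4})$, minimizing one convex $1$-Lipschitz function over $\B$ to accuracy $\eps$ requires $\Omega(\eps^{-2})$ quantum first-order queries.
\end{proposition}

\section{Hybrid Algorithm for Minimizing the Maximal Loss}\label{sec:algorithm}

A call to $\Search$ specifies a cap $k$ and a rule that marks an index $i$ according to $i$ and the values of $f_i$ at two given points. It returns all marked indices if there are at most $k$, and $k$ of them otherwise. A classical scan does this with $2N$ queries. The quantum cost is as follows; the proof is in Appendix~\ref{app:upper}.

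\begin{lemma}\label{lem:search}
$\Search$ can be implemented with coherence $D$ so that, with probability $1-\delta$, it is correct and uses
$\big(N/D+\sqrt{N(k'+1)}\big)\,\mathrm{polylog}(N/\delta)$
quantum queries, where $k'$ is the number of indices returned.
\end{lemma}

\subsection{Reduction to a schedule of searches}

Let $L$ be the least integer with $n:=8^L\ge(32\ln(2N)/\eps)^2$. Then $n=\tilde O(\eps^{-2})$ and $2^L=\tilde O(\eps^{-2/3})$.

\begin{theorem}\label{thm:schedule}
In every dimension, a classical randomized algorithm solves \eqref{eq:goal} with probability $0.95$ using $\tilde O(n)$ classical queries and calls to $\Search$. The calls are assigned to levels $\ell=0,\ldots,L$. At level $\ell$ there are $\tilde O(2^\ell)$ calls, and together they return $\tilde O(n/4^\ell)$ indices.
\end{theorem}

The main routine tests a guess $\lambda$ for the optimal value. Put
\[
h_i(x)=\max\{f_i(x)-\lambda,0\},\qquad r=2^{-L/2},\qquad\eta=\frac1{16\sqrt n}.
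\]

\paragraph{Projection steps.}
For $z\in\R^d$, let $H(z)=\{x:\langle x-z,z\rangle\ge0\}$. Then
\begin{align}\label{eq:pyth}
x\in H(z)\quad\Longrightarrow\quad\|x\|^2\ge\|z\|^2+\|x-z\|^2.
\end{align}
We maintain a point $v$ and a checkpoint $u$, both initially $0$, with two operations.
\begin{itemize}
\item $\Cut(i)$ replaces $v$ by the point of least norm in
\[
\B\cap H(v)\cap H(u)\cap\{x:f_i(v)+\langle g_i(v),x-v\rangle\le\lambda\}.
\]
If this set is empty, the test fails.
\item $\Guard$ calls $\Search$ with cap $1$ for an index with $h_i(v)>r$, applies $\Cut$ to it, and repeats. When no such index remains, it sets $u\leftarrow v$.
\end{itemize}

\paragraph{Weights and samples.}
Let $v_t$ be the value of $v$ at the start of step $t\in[n]$, and let $\bar v_t=(v_1+\cdots+v_t)/t$. Define
\[
w_0(i)=1,\qquad w_t(i)=\exp\big(\eta t\,h_i(\bar v_t)\big).
\]
Each weight can be computed with one query. Convexity of $h_i$ gives
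\begin{align}\label{eq:growth}
w_t(i)\le w_{t-1}(i)\,e^{\eta h_i(v_t)}.
\end{align}
Draw independent numbers $\xi_{t,i}$ uniformly from $(0,4N]$. The sample at step $t$ is
\[
A_t=\{i:\xi_{t,i}\le w_{t-1}(i)\}.
\]

\paragraph{Finding samples in advance.}
For $0\le\ell\le L$, divide $[n]$ into $2^\ell$ consecutive intervals of equal length. For an interval $I$ of level $\ell$, let $a(I)=\min I-1$, and let $I^+$ be the interval of level $\ell-1$ containing it. Set
\[
E_I(i)=2(1+1/L)^{2(L-\ell)}\,w_{a(I)}(i),
\]
with $E_{I^+}=0$ when $\ell=0$. The factor multiplying the weight lies in $[2,15]$. A pair $(t,i)$ is a \emph{hit of $I$} if
\[
t\in I\qquad\text{and}\qquad E_{I^+}(i)<\xi_{t,i}\le E_I(i).
\]
When $I$ begins, two values of $f_i$ determine all its hits with index $i$. So the hits can be found with one call to $\Search$ and two more queries per returned index. We allow $B_\ell=4(L+1)^3n/4^\ell$ hits at level $\ell$.

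\begin{algorithm}[ht]
\caption{Testing a value $\lambda$}\label{alg:test}
\DontPrintSemicolon
Set $u=v=0$, draw the numbers $\xi_{t,i}$, and run $\Guard$\;
\For{$t=1,\ldots,n$}{
  \For{each interval $I$ with $\min I=t$, of level $\ell$}{
    Find and store the hits of $I$, using $\Search$ with cap $B_\ell+1$\;
    Fail if level $\ell$ has now produced more than $B_\ell$ hits\;
  }
  Set $v_t\leftarrow v$, and compute $A_t$ by testing the stored hits of the form $(t,i)$\;
  \lIf{$A_t\ne\emptyset$}{$\Cut(\min A_t)$}
  \lIf{$\|v-u\|>r$}{$\Guard$}
}
Call $\Search$ with cap $1$ for an index with $h_i(\bar v_n)>\eps/2$\;
Return $\bar v_n$ if there is none, and fail otherwise\;
\end{algorithm}

\begin{lemma}\label{lem:geometry}
Algorithm~\ref{alg:test} has the following properties.
\begin{enumerate}
\item If $\lambda\ge\min_\B\Fmax$, no call to $\Cut$ fails.
\item The sum of $h_i(v)^2$ over all successful calls $\Cut(i)$, with $v$ taken before the call, is at most $1$.
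\item The calls to $\Guard$ make $O(2^L)$ searches in total, and $h_i(v_t)\le2r$ for all $i,t$.
\item If $i\in A_t$, then $(t,i)$ is a stored hit.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose $x_\star\in\B$ has $\Fmax(x_\star)\le\lambda$. If $x_\star\in H(v)\cap H(u)$, then $x_\star$ lies in the set used by $\Cut$. The point $v'$ of least norm in that set therefore has $x_\star\in H(v')$. Induction proves part 1.

A successful $\Cut(i)$ moves $v$ by at least $h_i(v)$, because $\|g_i(v)\|\le1$. By \eqref{eq:pyth}, it raises $\|v\|^2$ by at least $h_i(v)^2$. Since $v\in\B$, part 2 follows. In particular, there are at most $r^{-2}=2^L$ successful cuts inside $\Guard$.

We always have $v\in H(u)$. So each completed call to $\Guard$ after the first raises $\|u\|^2$ by at least $r^2$, and there are $O(2^L)$ calls. At the start of a step, $h_i(u)\le r$ and $\|v-u\|\le r$. This proves part 3.

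Let $I$ be the interval of level $L$ containing $t$. It has length $4^L$, and $\eta\cdot4^L\cdot2r=1/8$. By \eqref{eq:growth}, $w_{t-1}(i)\le2w_{a(I)}(i)=E_I(i)$. Hence, for $i\in A_t$, there is a largest interval $I'\ni t$ with $\xi_{t,i}\le E_{I'}(i)$. The pair $(t,i)$ is a hit of $I'$.
\end{proof}

\begin{lemma}\label{lem:success}
If $\lambda\ge\min_\B\Fmax$, Algorithm~\ref{alg:test} returns a point with probability at least $1/2$.
\end{lemma}

\begin{proof}
Run the algorithm without the limits on hits. We will show that they are usually respected. By part 4 of Lemma~\ref{lem:geometry}, the sets $A_t$ are computed exactly. Thus $v_1,\ldots,v_t$ are independent of the numbers $\xi_{t',i}$ with $t'\ge t$. Define
\[
Z_t=\sum_iw_t(i),\qquad e_t=\frac1N\sum_iw_{t-1}(i)h_i(v_t)^2.
\]
Let $\theta$ be the first $t$ with $Z_t>2N$, or $n$ if there is none.

\emph{Accuracy.} If $t\le\theta$, then given the earlier steps,
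\[
\Pr[A_t=\{i\}]\ge\frac{w_{t-1}(i)}{4N}\Big(1-\frac{Z_{t-1}}{4N}\Big)\ge\frac{w_{t-1}(i)}{8N}.
\]
Part 2 of Lemma~\ref{lem:geometry} now gives
\begin{align}\label{eq:energy}
\E\sum_{t\le\theta}e_t\le8.
\end{align}
With probability at least $3/4$, this sum is at most $32$. Since $\eta h_i(v_t)\le1/8$, inequality \eqref{eq:growth} and Cauchy--Schwarz give, for $t\le\theta$,
\[
Z_t-Z_{t-1}\le2\eta\sum_iw_{t-1}(i)h_i(v_t)\le2\eta N\sqrt{2e_t}.
\]
On that event, $Z_\theta\le N+2\eta N\sqrt{64n}=2N$. Consequently $\theta=n$, and for every $i$,
\[
h_i(\bar v_n)\le\frac{\ln(2N)}{\eta n}\le\frac\eps2.
\]

\emph{Number of hits.} Level $0$ has at most $15n/4\le(L+1)^2n$ hits in expectation. The left half of an interval has no hits, because its $E_I$ is smaller than that of its parent. Let $I$ be a right half at level $\ell$, and let $J$ be the corresponding left half. Fix $i$, and write $w=w_{a(J)}(i)$ and $w'=w_{a(I)}(i)$.

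If $E_I(i)>E_{I^+}(i)$, then $\sqrt{w'}>(1+1/L)\sqrt w$. Therefore
\[
\frac{\sqrt{w'}}{L+1}\le\sqrt{w'}-\sqrt w\le\eta\sum_{t\in J}\sqrt{w_{t-1}(i)}\,h_i(v_t),
\]
where the second inequality follows from \eqref{eq:growth}. Using $E_I(i)\le15w'$ and Cauchy--Schwarz, we get
\[
\sum_i\max\{E_I(i)-E_{I^+}(i),0\}\le15(L+1)^2\eta^2|J|\,N\sum_{t\in J}e_t.
\]
Given $v_1,\ldots,v_{a(I)}$, the expected number of hits of $I$ is at most $|I|/(4N)$ times the left side. Now use $|I|=|J|=n/2^\ell$, sum over the intervals with $a(I)\le\theta$, and apply \eqref{eq:energy}. These intervals have at most $(L+1)^2n/4^\ell$ hits in expectation.

By Markov's inequality and a union bound, they respect all $L+1$ limits with probability at least $3/4$. When $\theta=n$ they include every interval. The two good events hold together with probability at least $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:schedule}]
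First compute $\Fmax(0)$ as in \cite{DH}, by repeatedly searching for an index whose value at $0$ exceeds the best one seen. Permuting the indices at random before each search makes the returned index uniform among those marked. So $O(\log N)$ searches suffice with probability $0.99$.

The optimal value lies in $[\Fmax(0)-1,\Fmax(0)]$. Bisect this interval until its length is at most $\eps/2$. At each midpoint $\lambda$, run Algorithm~\ref{alg:test} independently $O(\log(1/\eps))$ times. Lower the upper endpoint if some run returns a point, and raise the lower endpoint otherwise. By Lemma~\ref{lem:success}, the lower endpoint stays valid with probability $0.99$. We always hold a point whose value exceeds the upper endpoint by at most $\eps/2$. The final such point satisfies \eqref{eq:goal}.

Assign each search for hits to the level of its interval, and all searches with cap $1$ to level $L$. The stated counts follow from the limits $B_\ell$, Lemma~\ref{lem:geometry}, and $n/4^L=2^L$. Outside $\Search$, each returned index, stored hit, and cut needs $O(1)$ classical queries.
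\end{proof}

\subsection{Query complexity of the hybrid algorithm}

\begin{theorem}\label{thm:upper}
There is a factor $\Lambda=\mathrm{polylog}(N/\eps)$ such that, for all $d$, $D$, and $C\ge\Lambda\eps^{-2}$, problem \eqref{eq:goal} can be solved with probability $0.9$ using coherence $D$, at most $C$ classical queries, and
\[
\tilde O\left(\frac N{\eps\sqrt{N+C}}+\frac N{D\eps^{2/3}}\right)
\]
quantum queries. If also $C\ge\Lambda N\eps^{-2/3}$, no quantum queries are needed.
\end{theorem}

\begin{proof}
Use Theorem~\ref{thm:schedule}. Choose a poly-logarithmic $\Lambda_0$ so that scanning classically at all levels with $2^\ell\le C/(\Lambda_0N)$ costs at most $C/2$. For large enough $\Lambda$, the other classical queries also cost at most $C/2$, and $C\ge\Lambda N\eps^{-2/3}$ allows every level to be scanned.

At the remaining levels use Lemma~\ref{lem:search}, with $\delta=1/\mathrm{poly}(N/\eps)$. By Cauchy--Schwarz and $2^\ell\le n/4^\ell$, level $\ell$ costs
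\[
\tilde O\left(\frac{2^\ell N}D+\sqrt{N\cdot2^\ell\cdot\frac n{4^\ell}}\right)
=\tilde O\left(\frac{2^\ell N}D+\sqrt{\frac{Nn}{2^\ell}}\right).
\]
Sum over $\max\{1,C/(\Lambda_0N)\}\le2^\ell\le2^L$. Stopping when the resulting budget is exceeded makes it a worst-case bound.
\end{proof}

All quantum queries in this algorithm use only function values at classically known points. Subgradients are needed only in the $\tilde O(\eps^{-2})$ calls to $\Cut$.

\section{Lower Bound for Hybrid Algorithms}\label{sec:lower}

We show that each level of Theorem~\ref{thm:schedule} is necessary. Put $\kappa=\lceil5\log_2(N/\eps)\rceil+20$, and fix integers $T\ge1$ and $K\le N$ with
\begin{align}\label{eq:params}
K\ge20\kappa,\qquad T^3K\le(100\eps)^{-2}.
\end{align}
The proofs omitted from this section are in Appendix~\ref{app:lower}.

\subsection{Progress control with shared keys}

We use secret sharing from random linear codes, as in \cite{CCGHV}.

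\begin{lemma}\label{lem:shares}
There are sets $\Sigma_a\subseteq\{\pm1\}^K$, indexed by $a\in\{0,1\}^\kappa$, with two properties. Any set of at most $K/100$ coordinates of a uniform element of $\Sigma_a$ is uniformly distributed. If $a\ne b$, $\sigma\in\Sigma_a$, and $\sigma'\in\Sigma_b$, then $\langle\sigma,\sigma'\rangle\le K/2$.
\end{lemma}

\paragraph{The hidden data.}
Take $K$ disjoint blocks of $\lfloor N/K\rfloor$ indices. Let $a_1=0^\kappa$, and draw keys $a_2,\ldots,a_{T+1}$ independently and uniformly. Independently for each round $j\in[T]$, draw $\sigma_j$ uniformly from $\Sigma_{a_{j+1}}$. Place its $k$-th coordinate at an independent uniform position $\pi_{j,k}$ in block $k$.

\paragraph{The functions.}
For each $j\in[T+1]$ and $a\in\{0,1\}^\kappa$, fix $K+1$ unit vectors. Choose all these vectors to have pairwise inner products of magnitude at most $\eps^2/100$. By Hoeffding's inequality, normalized random sign vectors in dimension $O(\eps^{-4}\log(N/\eps))$ suffice. Denote the inner products of $x$ with the vectors for $(j,a)$ by $z^{j,a}\in\R$ and $y^{j,a}\in\R^K$. We call these the \emph{coordinates} of $x$.

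Let $s=1/(3\sqrt{TK})$. The function
\[
G(x)=\max\Big\{0,\ \ s-z^{1,a_1},\ \ \max_{j\in[T],\ a,b,\ \sigma\in\Sigma_b}\Big(\frac2K\langle\sigma,y^{j,a}\rangle-z^{j,a}-z^{j+1,b}\Big)\Big\}
\]
does not depend on the hidden data. Define
\begin{align}\label{eq:hard}
\phi_{j,k}(x)=z^{j,a_j}-\sigma_{j,k}\,y^{j,a_j}_k-\eps,\qquad
f_i(x)=\frac14\max\Big\{G(x),\ \max_{(j,k):\,\pi_{j,k}=i}\phi_{j,k}(x)\Big\}.
\end{align}
The coefficients of each affine piece in $G$ or $\phi_{j,k}$ have total magnitude at most $4$. So $f_i$ is convex and $1$-Lipschitz. The oracle returns the gradient of the first maximizing piece in a fixed order.

Say that $x$ \emph{names} $(j,a)$ if one of its $K+1$ coordinates for $(j,a)$ has magnitude at least $\eps/2$.

\begin{lemma}\label{lem:instance}
The instance \eqref{eq:hard} has the following properties.
\begin{enumerate}
\item Each $x\in\B$ names at most $5\eps^{-2}$ pairs.
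\item If $x$ does not name $(j,a_j)$, deleting the pieces $\phi_{j,1},\ldots,\phi_{j,K}$ changes no oracle answer at $x$.
\item Every solution of \eqref{eq:goal} names $(T+1,a_{T+1})$.
\end{enumerate}
\end{lemma}

Thus an algorithm must recover the keys in order. The next statement says that each key costs as much as a search for $K$ items.

\begin{proposition}\label{prop:progress}
There is a constant $c_1>0$ such that the following holds under \eqref{eq:params} and $K\le c_1N$. If
\[
C\le c_1TN\qquad\text{and}\qquad Q\le c_1T\big(N/D+\sqrt{NK}\big),
\]
then a $D$-noisy algorithm with these budgets solves the random instance \eqref{eq:hard} with probability at most $0.1$.
\end{proposition}

\subsection{The lower bound statement}

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ with the following property. Suppose that $\eps\le c/\log N$, $d\ge c^{-1}\eps^{-4}\log(N/\eps)$, and
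\[
\eps^{-2}\le C\le\frac{cN\eps^{-2/3}}{\log(N/\eps)}.
\]
Every $D$-noisy algorithm that solves \eqref{eq:goal} with probability $0.6$ and makes at most $C$ classical queries has
\[
Q=\Omega\left(\frac N{\eps\sqrt{N+C}}+\frac N{D\eps^{2/3}\log^{1/3}(N/\eps)}\right).
\]
\end{theorem}

\begin{proof}
Let
\[
T_-=\Big\lceil\frac C{c_1N}\Big\rceil,\qquad
T_+=\Big\lfloor\big(20\kappa\,(100\eps)^2\big)^{-1/3}\Big\rfloor.
\]
For small enough $c$, the assumptions give $1\le T_-\le T_+$. For $T\in\{T_-,T_+\}$, take $K=\lfloor(100\eps)^{-2}/T^3\rfloor$. Then \eqref{eq:params} holds, $C\le c_1TN$, and $K\le\eps^{-2}/T\le C/T\le c_1N$. Proposition~\ref{prop:progress} gives
\[
Q=\Omega\left(\frac{TN}D+\frac1\eps\sqrt{\frac NT}\right).
\]
Use $T_+$ for the first term and $T_-$ for the second.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} prove Theorem~\ref{thm:main}.

\begin{proof}[Proof of Corollary~\ref{cor:price}]
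For the upper bound, apply Theorem~\ref{thm:upper} with $C-\Lambda\eps^{-2}$ equal to $0$, $(\rho N/\eps)^{2/3}$, or $\Lambda N\eps^{-2/3}$, and take the cheapest choice.

Conversely, let $X=C+\rho Q$. Proposition~\ref{prop:single}, with all $f_i$ equal, gives $X=\Omega(\eps^{-2})$. Put $C'=\max\{X,\eps^{-2}\}=O(X)$. If $C'$ is above the range of Theorem~\ref{thm:lower}, then $X=\tilde\Omega(N\eps^{-2/3})$. Otherwise,
\[
X=\tilde\Omega\left(\frac{\rho N}{\eps\sqrt{N+X}}+\frac{\rho N}{D\eps^{2/3}}\right).
\]
The first term gives $X=\tilde\Omega(\rho\sqrt N/\eps)$ if $X\le N$, and $X=\tilde\Omega((\rho N/\eps)^{2/3})$ if $X>N$.
\end{proof}

\appendix

\section{Proof details of the upper bound}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:search}]
A Grover iteration takes four queries, two to compute the values and two to erase them. A \emph{$J$-run} applies Proposition~\ref{prop:grover} to the marked indices not yet found, and then checks the outcome with two separate queries. Let $J_*$ be the largest power of two not exceeding $\min\{\sqrt N,\max\{1,D/4\}\}$. A $J$-run with $J\le J_*$ has coherence $D$.

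We go through the phases $J=1,2,4,\ldots,J_*$, and stop early if the cap is reached. In a phase with $J<J_*$, repeat $J$-runs until $\Theta(\log(N/\delta))$ consecutive runs fail. With probability $1-\delta/2$, every such phase leaves fewer than $N/J^2$ marked indices. Each phase therefore begins with at most $4N/J^2$ marked indices. Up to a logarithmic factor, a phase with $J<J_*$ then costs
\[
J\big(1+\min\{k',4N/J^2\}\big)=O\big(\sqrt{N(k'+1)}\big).
\]
In the last phase, each remaining index is found with probability $\Omega(J_*^2/N)$ per run. Hence $O((N/J_*^2)\log(N/\delta))$ runs find them all with probability $1-\delta/2$. These runs cost $O((N/D+\sqrt N)\log(N/\delta))$ queries.
\end{proof}

\section{Proof details of the lower bound}\label{app:lower}

\subsection{Properties of the hard instance}

\begin{proof}[Proof of Lemma~\ref{lem:shares}]
Let $m=\lfloor K/10\rfloor$, and draw a uniform matrix $M\in\mathbb F_2^{K\times(\kappa+m)}$. Let $\Sigma_a$ consist of the vectors $M(a,b)$ for $b\in\mathbb F_2^m$, with bits written as signs.

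By Hoeffding's inequality, some nonzero vector has an image of weight below $K/4$ with probability at most $2^{0.15K}e^{-K/8}$. Some nonempty set of at most $K/100$ rows sums to zero on the last $m$ columns with probability at most $2^{0.081K-m}$. Since $K\ge500$, these probabilities sum to less than $1$. A matrix avoiding both events gives both properties.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:instance}]
Suppose that $m$ coordinates of $x\in\B$ have magnitude at least $\eps/2$. Taking the inner product of $x$ with a signed sum of their vectors gives $m\eps/2\le\sqrt{m+m^2\eps^2/100}$. So $m\le5\eps^{-2}$, which proves part 1. If $x$ does not name $(j,a_j)$, then $\phi_{j,k}(x)<0\le G(x)$. This proves part 2.

For part 3, consider the ideal coordinates $z^{j,a_j}=s$ for $j\le T+1$ and $y^{j,a_j}=s\sigma_j$ for $j\le T$, with all others zero. At these coordinates, $\phi_{j,k}=-\eps$ and $s-z^{1,a_1}=0$. A piece of $G$ indexed by $(j,a,b,\sigma)$ is also nonpositive:
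\begin{itemize}
\item If $a=a_j$ and $b=a_{j+1}$, it is at most $2s-s-s$.
\item If $a=a_j$ and $b\ne a_{j+1}$, it is at most $s-s$, by Lemma~\ref{lem:shares}.
\item If $a\ne a_j$, it equals $-z^{j+1,b}$.
\end{itemize}
Let $x_\star$ be the combination of our unit vectors with these coefficients. It uses $m\le4TK$ vectors. By \eqref{eq:params}, $\|x_\star\|^2\le s^2m(1+m\eps^2/100)\le1$, and each coordinate of $x_\star$ is within $sm\eps^2/100\le\eps/1000$ of its ideal value. Thus $\Fmax(x_\star)\le\eps/1000$.

At a solution of \eqref{eq:goal}, the function $G$ and all the $\phi_{j,k}$ are therefore at most $5\eps$. Write $z_j=z^{j,a_j}$. We obtain $z_1\ge s-5\eps$ and $\sigma_{j,k}y^{j,a_j}_k\ge z_j-6\eps$. The piece of $G$ indexed by $(j,a_j,a_{j+1},\sigma_j)$ then gives
\[
z_{j+1}\ge2(z_j-6\eps)-z_j-5\eps=z_j-17\eps.
\]
Since \eqref{eq:params} implies $s\ge23T\eps$, we conclude that $z_{T+1}\ge\eps$.
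\end{proof}

\subsection{One round of search}

Consider a single vector $\sigma\in\{\pm1\}^K$, with $\sigma_k$ placed at an independent uniform position $\pi_k$ of block $k$. All other positions are empty. A query with index $i$ applies to the other registers a known unitary that depends on $i$ and on the content of position $i$. As before, the query input is measured with probability $1$ in a classical query and with probability $1/(2D)$ in a quantum query. The initial state is independent of $\sigma$ and $\pi$.

\begin{lemma}\label{lem:round}
There is a constant $c_0\in(0,1/4)$ such that the following holds for $20\kappa\le K\le c_0N$. Suppose a computation makes at most $c_0N$ classical queries and at most $c_0(N/D+\sqrt{NK})$ quantum queries. For all $a,b$, its acceptance probabilities for uniform $\sigma\in\Sigma_a$ and for uniform $\sigma\in\Sigma_b$ differ by at most $2^{-K}$.
\end{lemma}

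\begin{proof}
We may assume that the blocks cover all indices, since the other positions are known to be empty. Write $p=1/\lfloor N/K\rfloor\le2K/N$.

\emph{An expansion of the state.} Fix $\sigma$. For any set $S$ of positions, consider the input in which exactly the positions of $S$ are occupied, each by the share of its block. Purify the computation, and call its state $\psi^S$.

The environment keeps a log with one slot per query. When a query is measured, its slot receives the query input and the content of the queried position. Recording the content does not change the algorithm's reduced state, because for fixed $S$ and $\sigma$ it is determined by the index. Let $\mathcal H$ be the set of indices in the log. If the queried index is already in $\mathcal H$, we implement the query by reading its content from the first such log entry. On this subspace, the query is the same isometry for every $S$.

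Define
\[
\Delta^B=\sum_{S\subseteq B}(-1)^{|B\setminus S|}\psi^S,\qquad\text{so that}\qquad\psi^S=\sum_{B\subseteq S}\Delta^B.
\]
For a constant $\mu\ge1$ to be chosen, our potential is
\[
\Phi=\sum_B(\mu p)^{|B|}\,\big\langle\Delta^B,\ 2^{|B\setminus\mathcal H|}\Delta^B\big\rangle.
\]
Here $2^{|B\setminus\mathcal H|}$ is a diagonal operator on the log. Initially $\Phi=1$, and operations between queries preserve $\Phi$.

\emph{The effect of one query.} Let $q$ be its probability of being measured. Decompose the vectors according to the query index $i$ and the old set $\mathcal H$. Both can be read from the state after the query, so these components contribute to $\Phi$ separately. A component with $i\in\mathcal H$ keeps its contribution.

Suppose $i\notin\mathcal H$, and pair each $B\not\ni i$ with $B'=B\cup\{i\}$. The query has two orthogonal branches, unmeasured and measured, with amplitudes $\sqrt{1-q}$ and $\sqrt q$. On either branch it applies an isometry $V_1$ if $i\in S$ and an isometry $V_0$ otherwise. Hence, on that branch,
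\[
\Delta^B\mapsto V_0\Delta^B,\qquad
\Delta^{B'}\mapsto V_1\Delta^{B'}+(V_1-V_0)\Delta^B.
\]
Let $\beta^2$ and $\alpha^2$ be the old contributions of $B$ and $B'$. The weight of $B'$ is $2\mu p$ times that of $B$, and it is halved on the measured branch because $i$ joins $\mathcal H$. With $\gamma=2\sqrt{2\mu p}$, the new contribution of the pair is at most
\[
\beta^2+(1-q/2)(\alpha+\gamma\beta)^2.
\]
If $\gamma\le1$, this is at most $(1+2\gamma)(\alpha^2+\beta^2)$. For $q>0$, Cauchy--Schwarz also gives
\[
(\alpha+\gamma\beta)^2\le\frac{\alpha^2}{1-q/2}+\frac{\gamma^2\beta^2}{q/2}.
\]
Thus the query multiplies $\Phi$ by at most $1+2\min\{\gamma,\gamma^2/q\}$.

Take $c_0=1/(200\mu)$. Then $\gamma^2\le16\mu K/N\le1$, and at the end
\[
\ln\Phi\le2\gamma^2c_0N+4D\gamma^2\,\frac{c_0N}D+2\gamma c_0\sqrt{NK}\le104c_0\mu K.
\]
The middle term is omitted when $D=\infty$. It follows that $\Phi\le2^K$.

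\emph{Truncation.} For $A\subseteq[K]$, write $\pi(A)=\{\pi_k:k\in A\}$. The actual final state is $\psi=\sum_A\Delta^{\pi(A)}$. Let $\chi$ be the part of this sum with $|A|>K/200$. By Cauchy--Schwarz,
\[
\E_\pi\|\chi\|^2\le2^K\sum_{K/200<|B|\le K}p^{|B|}\|\Delta^B\|^2\le4^K\mu^{-K/200}.
\]
Choose $\mu$ so that $\mu^{1/200}=64$. The last bound is then $16^{-K}$, for every $\sigma$.

Let $\Pi$ be the accepting projector. Replacing $\psi$ by $\psi-\chi$ changes $\|\Pi\psi\|^2$ by at most $2\|\chi\|+\|\chi\|^2$, whose expectation is at most $3\cdot4^{-K}$. The vector $\Delta^{\pi(A)}$ depends only on the shares in $A$. Therefore $\|\Pi(\psi-\chi)\|^2$ is a sum of terms that each depend on at most $K/100$ shares. By Lemma~\ref{lem:shares}, it has the same expectation under $\Sigma_a$ and $\Sigma_b$. The acceptance probabilities differ by at most $6\cdot4^{-K}\le2^{-K}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:progress}}

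Take $c_1=c_0^2$. We first fix the order of the two kinds of queries, following \cite{DFH}. In the time interval $(0,2]$, place classical slots at the multiples of $1/C$ and quantum slots at the multiples of $1/Q$. A zero budget gets no slots. Each query waits for the next slot of its kind, and unused slots receive dummy queries. The total waiting time is at most $2$, so all queries fit.

Cut $(0,2]$ into $T$ equal windows. Each window contains at most $2C/T+1$ classical slots and $2Q/T+1$ quantum slots. Since $c_0\sqrt{NK}\ge K\ge500$, these numbers meet the conditions of Lemma~\ref{lem:round}. There are at most $TN$ slots in total.

Let $O^{(j)}$ be the oracle for \eqref{eq:hard} with the pieces $\phi_{j',k}$ deleted for all $j'>j$. The \emph{ideal run} uses $O^{(j)}$ throughout window $j$. At any moment in that window, measure a register holding a point of $\B$. We claim that it names some $(j',a_{j'})$ with $j'>j$ with probability at most
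\begin{align}\label{eq:delta}
\delta:=5T\eps^{-2}2^{-\kappa}+2^{-K}\le6\cdot2^{-20}\eps^2N^{-5}.
\end{align}
The inequality uses $T\le1/\eps$ and the choice of $\kappa$.

For $j'\ge j+2$, the key $a_{j'}$ is independent of the ideal run so far. By part 1 of Lemma~\ref{lem:instance}, it is named with probability at most $5\eps^{-2}2^{-\kappa}$. For $j'=j+1$, condition on $a_1,\ldots,a_j$ and on the shares and positions of the earlier rounds. Window $j$ is then a computation of the kind in Lemma~\ref{lem:round}. For each $a$, the probability of naming $(j+1,a)$ changes by at most $2^{-K}$ if $\sigma_j$ is drawn from $\Sigma_{0^\kappa}$ instead of $\Sigma_a$. Averaging over $a$ bounds the probability of naming $(j+1,a_{j+1})$ by $5\eps^{-2}2^{-\kappa}+2^{-K}$. This proves the claim.

Now purify the real and ideal runs in the same way, by copying each measured query input to an environment. By part 2 of Lemma~\ref{lem:instance}, $O_f$ and $O^{(j)}$ agree unless the query point names some $(j',a_{j'})$ with $j'>j$. Replace the real oracle by the ideal one, one slot at a time from the first slot, as in \cite{BBBV}. Each replacement acts on a state of the ideal run, so it changes the final vector by at most $2\sqrt\delta$ in expected norm. The two final states are therefore within $2TN\sqrt\delta$ in expected norm.

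By part 3 of Lemma~\ref{lem:instance} and the claim for $j=T$, the ideal run succeeds with probability at most $\delta$. By \eqref{eq:delta}, the real run succeeds with probability at most $\delta+4TN\sqrt\delta<0.1$. \qed

\section{Proof of Theorem~\ref{thm:parallel}}\label{app:parallel}

\paragraph{Upper bound.}
We implement $\Search$ by random splitting, as in \cite{GR}. Divide the indices at random into $P$ nearly equal parts, one per processor. With high probability, a fixed set of $m$ indices has $\tilde O(1+m/P)$ members in each part. For a search with cap $k$, give each processor a sufficiently large cap $\tilde O(1+k/P)$. Together the processors then find all marked indices or at least $k$ of them, and we keep at most $k$.

If $k'$ indices are kept, each processor returns $\tilde O(1+k'/P)$ indices. By Lemma~\ref{lem:search}, the search takes $\tilde O(\sqrt{N/P}+\sqrt{Nk'}/P)$ steps. Summing over the levels of Theorem~\ref{thm:schedule} gives
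\[
\tilde O\big(\sqrt{N/P}\,\eps^{-2/3}+\sqrt N/(P\eps)+\eps^{-2}\big).
\]
The first term dominates the last because $P\le N\eps^{8/3}$.

\paragraph{Lower bound.}
By Corollary~\ref{cor:price}, the total number of queries is $\tilde\Omega(\sqrt N/\eps)$. This gives the term $\sqrt N/(P\eps)$.

For the other term, use \eqref{eq:hard} with $K=20\kappa$ and $T=T_+$. We have $K\le N$, since $N\ge\eps^{-8/3}$ and $\eps$ is small. In the proof of Lemma~\ref{lem:round}, omit the log and take
\[
\Phi=\sum_{|B|\le K}(\mu p)^{|B|}\|\Delta^B\|^2.
\]
Fix the tuple of queried indices, and let $I$ be the set of its entries. On input $S$, the step applies a unitary $V(S)$ that depends only on $S\cap I$. The product rule for finite differences gives
\[
\Delta^B\mapsto\sum_{J\subseteq B\cap I}V_{B,J}\,\Delta^{B\setminus J},\qquad
V_{B,J}=\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}\,V\big((B\setminus J)\cup J'\big).
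\]
Here $\|V_{B,J}\|\le2^{|J|}$. Among the terms with $|J|=j$, each new vector involves at most $\binom Kj$ old vectors, and each old vector occurs in at most $\binom Pj$ new ones. By Cauchy--Schwarz, these terms have operator norm at most
\[
(4\mu p)^{j/2}\sqrt{\tbinom Kj\tbinom Pj}\le\frac{(4\mu pKP)^{j/2}}{j!}
\]
with respect to the norm $\sqrt\Phi$. So one step multiplies $\Phi$ by at most $\exp(O(K\sqrt{P/N}))$. A small constant times $\sqrt{N/P}$ steps keeps $\Phi\le2^K$, and the truncation argument in Lemma~\ref{lem:round} applies unchanged.

Use windows of this length in the proof of Proposition~\ref{prop:progress}. They contain at least one step because $N/P\ge\eps^{-8/3}$. A union bound over the $P\le N$ query points replaces $\delta$ by $N\delta$. By \eqref{eq:delta}, the success probability is still at most $\delta+4TN\sqrt{N\delta}<0.1$. Hence $\Omega(T_+\sqrt{N/P})=\tilde\Omega(\sqrt{N/P}\,\eps^{-2/3})$ steps are necessary. \qed

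\end{document}
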